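# Sequential Entropy and Uniform Martingale Laws for I.I.D. Observations in Arbitrary Filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the uniform martingale bounds of Rakhlin, Sridharan and Tewari can be improved, in the worst case and up to constants, when the observations are i.i.d. but the filtration is arbitrary. For countable classes of $[-1,1]$-valued functions, the expected deviation is controlled by the classical deviation, $1/n$, and a sequential entropy integral *without the square root*. Examples show that this integral is necessary for every entropy profile, up to an additive $O(\log n/n)$. For countable classes of sets with VC dimension at most $d$ and Littlestone dimension at most $\ell$, where $2\le d\le\ell\le n$, the worst-case rate is $\sqrt{d/n}+(\ell/n)\log(en/\ell)$. This is also the best rate that a bound computed from the sample, and valid in expectation for all processes, can guarantee on i.i.d. data. For an uncountable class of VC dimension at most two, the martingale law can fail almost surely along an i.i.d. uniform sequence.

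## 1 Introduction

Let $\mathcal Z$ be a standard Borel space and $\mathcal F$ a class of measurable functions from $\mathcal Z$ to $[-1,1]$. Let $(Z_t)_{t\ge1}$ be adapted to a filtration $(\mathcal A_t)_{t\ge0}$, and write $P_t$ for a regular conditional law of $Z_t$ given $\mathcal A_{t-1}$. Set
$$\mathbb M_n(f)=\frac1n\sum_{t=1}^n\big(P_tf-f(Z_t)\big),\qquad \|\mathbb M_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb M_n(f)|.$$

Rakhlin, Sridharan and Tewari [11] control this supremum by complexities defined on trees. A tree $\mathbf z$ of depth $n$ is a sequence of maps $\mathbf z_t(\epsilon)=\mathbf z_t(\epsilon_1,\dots,\epsilon_{t-1})$, where $\epsilon\in\{\pm1\}^n$. A set $V$ of real-valued trees is a $\beta$-cover of $\mathcal F$ on $\mathbf z$ if, for every $f$ and $\epsilon$, some $\mathbf v\in V$ satisfies $\max_t|\mathbf v_t(\epsilon)-f(\mathbf z_t(\epsilon))|\le\beta$. Let $\mathcal N_\infty(\beta,\mathcal F,n)$ be the size of a smallest cover on the worst tree. Theorems 2 and 4 of [11] give
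$$\mathbb E\|\mathbb M_n\|_{\mathcal F}\le C\left(\frac1{\sqrt n}+\int_0^1\min\left\{1,\sqrt{\frac{\log\mathcal N_\infty(\beta,\mathcal F,n)}{n}}\right\}d\beta\right).\tag{1}$$
Throughout, $c$ and $C$ denote positive absolute constants.

Suppose now that the $Z_t$ are i.i.d. with law $P$, and let $\mathbb G_n(f)=\frac1n\sum_t(Pf-f(Z_t))$. The introduction of [11] identifies $\mathbb M_n$ with $\mathbb G_n$ in this case. That identification uses the independence of $Z_t$ from $\mathcal A_{t-1}$. It holds for the natural filtration, but it need not hold when the filtration also contains the hidden state of the mechanism producing the data. How much of the sequential complexity then remains?

The question matters even to a reader who uses only natural filtrations. Classical symmetrization yields a bound that can be computed from the sample, whereas sequential symmetrization passes to the worst tree. One would like a bound that is valid for all processes and takes the classical value on i.i.d. data. If an i.i.d. law is a mixture of laws with large martingale deviations, no such bound exists.

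We answer the first question with the following quantity.

**Definition 1.** The *linear entropy integral* of $\mathcal F$ is
$$\mathfrak L_n(\mathcal F)=\int_0^1\min\left\{1,\frac{\log\mathcal N_\infty(\beta,\mathcal F,n)}{n}\right\}d\beta .$$

## 2 Summary of the Results

Our main theorem says that independence of the observations removes the square root from (1), and that in general it gives nothing more.

**Theorem 1.** *Let $n\ge2$.*

1. *Let $\mathcal F$ be a countable class of $[-1,1]$-valued functions. If $Z_1,\dots,Z_n$ are i.i.d., then for every filtration to which they are adapted,*
$$\mathbb E\|\mathbb M_n\|_{\mathcal F}\le C\Big(\mathbb E\|\mathbb G_n\|_{\mathcal F}+\mathfrak L_n(\mathcal F)+\frac1n\Big).$$
2. *Let $H:(0,1]\to[0,\infty]$ be nonincreasing. There is a finite class $\mathcal F$ of $[0,1]$-valued functions on a finite set such that $\log\mathcal N_\infty(\beta,\mathcal F,n)\le H(\beta)$ for all $\beta\in(0,1]$ and $\mathbb E\|\mathbb G_n\|_{\mathcal F}\le C/\sqrt n$ for every $P$, while for some i.i.d. sequence and some filtration,*
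$$\mathbb E\|\mathbb M_n\|_{\mathcal F}\ge\frac1{32}\int_0^1\min\left\{1,\frac{H(\beta)}n\right\}d\beta-\frac{\log(en)}n .$$

We identify sets with their indicators. For classes of sets, put
$$\rho(n,d,\ell)=\sqrt{\frac dn}+\frac\ell n\log\frac{en}\ell .$$

**Corollary 2.** *Let $2\le d\le\ell\le n$. The supremum of $\mathbb E\|\mathbb M_n\|_{\mathcal F}$ over i.i.d. sequences, filtrations, and countable classes of sets with VC dimension at most $d$ and Littlestone dimension at most $\ell$ lies between $c\rho(n,d,\ell)$ and $C\rho(n,d,\ell)$.*

For comparison, the rate is $\sqrt{d/n}$ for i.i.d. data in the natural filtration, and $\sqrt{\ell/n}$ for arbitrary processes [2]. We also prove the following.

- For an uncountable, Borel parametrized class of VC dimension at most two, $\|\mathbb M_n\|_{\mathcal F}$ can remain at least $1/2$ for all $n$ along an i.i.d. uniform sequence (Theorem 11).
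- The restriction $d\ge2$ in Corollary 2 is necessary (Proposition 12).
- For countable classes of sets, an explicit function of the sample bounds the expected deviation for every process and has mean $O(\rho)$ on exchangeable data. This order cannot be improved in general when $2\le d\le\ell\le n$ (Theorem 13).

The lower bounds concern the worst class with given parameters. We do not characterize the rate of each individual class.

Section 3 discusses earlier work. Sections 4 and 5 develop the upper bound, Section 6 gives the examples, and Section 7 treats bounds computed from the sample. The longer proofs appear in the appendix.

## 3 Related Literature

Alon et al. [2] showed that a class of Littlestone dimension $\ell\le n$ has sequential Rademacher complexity of order $\sqrt{\ell/n}$. Block, Dagan and Rakhlin [5] removed logarithmic factors from the bounds of [11] for real-valued classes. These results concern arbitrary processes and necessarily retain the square root. The paper [2] also bounds the size of online $\varepsilon$-nets by $O(\ell\log(1/\varepsilon)/\varepsilon)$. The second term of $\rho$ has the same form, and Lemma 7 below is a multiscale relative of that bound.

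Bounds depending on the law of the process appear in [14], through bracketing, and in [10], through a distribution-dependent sequential Rademacher complexity. The latter reduces to the classical complexity for i.i.d. data in the natural filtration.

The closest example known to us is in the recent preprint [15] on estimation from adaptively collected records. It shows that at VC dimension one, the order of the observations permits good guarantees in the adaptive and i.i.d. settings simultaneously. At dimension two it disguises a walk on a tree as an approximately independent sample, by sampling names without replacement along each branch. The idea of a disguise and the role of dimension two are thus anticipated there. Our construction uses one-time pads [12] to produce an exactly i.i.d. sequence with one fixed law. Our main contribution is the matching upper and lower rates.

Part 1 of Theorem 1 relies on the decomposition theorem for empirical processes of Bednorz and Martynek [4], which builds on [3] and is presented in [13].

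We also use three standard facts. A countable class of VC dimension at most $d$, where $d\ge1$, has $\mathbb E\|\mathbb G_n\|_{\mathcal F}\le C\sqrt{d/n}$ [7]. The Littlestone dimension equals the optimal mistake bound in realizable online prediction [9]. Finally, by [11, Theorem 7], if the Littlestone dimension is at most $\ell$ and $1\le\ell\le n$, then
$$\log\mathcal N_\infty(0,\mathcal F,n)\le\ell\log(en/\ell).\tag{2}$$

## 4 Exponential Inequalities and Paired Trees

For an interval $T=\{s+1,\dots,s'\}$, write $S_T(h)=\sum_{t\in T}(P_th-h(Z_t))$, and let $S(h)=n\mathbb M_n(h)$. The first lemma uses a familiar second-order inequality (see [6]). It involves only the observed squares, whose law does not depend on the filtration.

**Lemma 3.** *Let $h$ be bounded and $|\lambda|\,\|h\|_\infty\le1/2$. For any adapted sequence,*
$$\mathbb E\Big[\exp\Big(\lambda S_T(h)-\lambda^2\sum_{t\in T}h(Z_t)^2\Big)\,\Big|\,\mathcal A_s\Big]\le1.\tag{3}$$
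*If the observations are i.i.d. with law $P$, then for all $u>0$,*
$$\mathbb P(|S(h)|\ge u)\le2\exp\left(-\min\left\{\frac{u^2}{16n\|h\|_{L_2(P)}^2},\frac u{8\|h\|_\infty}\right\}\right).\tag{4}$$

A *paired tree* is a pair $\mathbf z=(\mathbf z^+,\mathbf z^-)$ of trees. On the path $\epsilon$, we regard $\mathbf z_t^{\epsilon_t}(\epsilon)$ as observed and $\mathbf z_t^{-\epsilon_t}(\epsilon)$ as hidden. For a real-valued paired tree, define the linear functional
$$\Psi(\mathbf v)=\sum_{t=1}^n\big(\mathbf v_t^{-\epsilon_t}(\epsilon)-3\,\mathbf v_t^{\epsilon_t}(\epsilon)\big).$$
Let $u=(u_1,\dots,u_n)$ be functions on $\mathcal Z$, where $u_t$ may depend measurably on the observations before time $t$. Evaluating $u_t$ at $\mathbf z_t^\pm$ gives a real-valued paired tree $u\circ\mathbf z$. The next lemma is a variant of the symmetrization in [11].

**Lemma 4.** *For any countable, uniformly bounded family $\mathcal U$ of such sequences and any adapted process,*
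$$\mathbb E\sup_{u\in\mathcal U}\sum_{t=1}^n\big(P_tu_t-3u_t(Z_t)\big)\le\sup_{\mathbf z}\ \mathbb E_\epsilon\sup_{u\in\mathcal U}\Psi(u\circ\mathbf z),$$
*where $\epsilon$ is uniform on $\{\pm1\}^n$.*

**Lemma 5.** *If a paired tree $\mathbf v$ takes values in $[0,b]$, where $b>0$, then $\mathbb E_\epsilon\exp(\Psi(\mathbf v)/(2b))\le1$.*

## 5 Chaining Without Square Roots

For a finite set $\mathcal G$ with a pseudometric $D$ and $p\in\{1,2\}$, let
$$\gamma_p(\mathcal G,D)=\min\ \max_{g\in\mathcal G}\sum_{j\ge0}2^{j/p}\operatorname{diam}_DA_j(g).$$
The minimum is over increasing sequences of partitions of $\mathcal G$ in which the zeroth is trivial and the $j$th has at most $2^{2^j}$ parts. Here $A_j(g)$ is the part containing $g$. We need two published results.

**Theorem 6** ([4]; [13, Theorems 4.5.13 and 6.8.3]).

1. *Suppose a centered process indexed by $\mathcal G$ satisfies, for all $g,g'$ and $u>0$,*
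$$\mathbb P(|X_g-X_{g'}|\ge u)\le2\exp\big(-\min\{u^2/D_2(g,g')^2,\ u/D_1(g,g')\}\big).$$
*Then $\mathbb E\max_{g,g'}|X_g-X_{g'}|\le C(\gamma_2(\mathcal G,D_2)+\gamma_1(\mathcal G,D_1))$.*
2. *Let $\mathcal F\subset L_2(P)$ be finite, let the $Z_t$ be i.i.d. with law $P$, and put $R=n\mathbb E\|\mathbb G_n\|_{\mathcal F}$. One can write $f-Pf=g_f+r_f$ so that, with $\mathcal G=\{0\}\cup\{g_f:f\in\mathcal F\}$,*
$$\sqrt n\,\gamma_2(\mathcal G,L_2(P))+\gamma_1(\mathcal G,L_\infty(P))+\mathbb E\max_f\sum_{t=1}^n|r_f(Z_t)|\le CR.$$

By (4), the functions $g_f$ can be handled in any filtration. The remainders $r_f$ are small on the sample, but they could be large under the conditional laws. This is the only place where sequential entropy is needed.

**Lemma 7.** *Let $\mathcal F$ be a finite class of $[-1,1]$-valued functions and $\mathcal G\ni0$ a finite set of bounded functions. For each $f\in\mathcal F$ choose $c_f\in[-1,1]$ and $g_f\in\mathcal G$, and put $u_f=|f-c_f-g_f|$. For any adapted process,*
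$$\mathbb E\max_f\sum_{t=1}^n\big(P_tu_f-3u_f(Z_t)\big)\le C\big(1+n\mathfrak L_n(\mathcal F)+\gamma_1(\mathcal G,\|\cdot\|_\infty)\big).$$

The proof approximates $u_f$ from below. All increments are then nonnegative, so the single negative term $-3u_f(Z_t)$ pays for every scale at once.

**Proof of Theorem 1, part 1.** By monotone convergence we may assume that $\mathcal F$ is finite. Take the decomposition in Theorem 6. Setting all the $g_f$ to zero on a suitable $P$-null set makes their $L_\infty(P)$ distances equal to their uniform distances. Define $r_f=f-Pf-g_f$ everywhere.

Inequality (4) and part 1 of Theorem 6 give $\mathbb E\max_f|S(g_f)|\le CR$. Moreover,
$$|S(r_f)|\le\sum_t\big(P_t|r_f|-3|r_f(Z_t)|\big)+4\sum_t|r_f(Z_t)|.$$
By Lemma 7 and Theorem 6, the expected maximum of the right-hand side is at most $C(1+n\mathfrak L_n(\mathcal F)+R)$. Since $S(f)=S(g_f)+S(r_f)$, the claim follows. □

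## 6 A Tree with Independent Observations

In our examples, each level of a tree offers $k$ candidate points. They are observed in random order until one remains, and the survivors of all levels form a member of the class. Two properties must be reconciled. To keep the VC dimension small, any two survivors will determine all survivors preceding both. To make the observations independent, that information will be encrypted with keys stored in the survivors, which are never observed.

**The space.** Fix $m\in\{1,2,\dots,\infty\}$ and $k\ge2$. Write $[m]=\{1,\dots,m\}$, with $[\infty]=\mathbb N$. Let $\Lambda$ be the group $\mathbb Z/q\mathbb Z$ if $m$ is finite, and $\mathbb R/\mathbb Z$ otherwise. The set of *addresses* is
$$A=\{(s,t,j):s,t\in[m],\ s<t,\ j\in[k]\}.$$
Let $B_0=\Lambda\times\Lambda^A\times\Lambda^A$. For $s\in[m]$, define recursively
$$\Gamma_s=\prod_{1\le r<s}\mathcal Z_r,\qquad B_s=\Gamma_s^{[m]\times[k]}\times\prod_{1\le r<s}\Gamma_r,\qquad\mathcal Z_s=B_0\times\dots\times B_s,$$
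where empty products are trivial groups. Let $\mathcal Z=B_0\times\prod_{s\in[m]}B_s$. This is a finite or countable power of $\Lambda$, and we give it the uniform (Haar) law $P$.

The $B_0$ component of $z$ is its *header*. It consists of a *name* and of tags $\mathrm{out}_a(z)$ and $\mathrm{in}_a(z)$ for $a\in A$. The $B_s$ component consists of keys $\mathrm{key}_{s,t,j}(z)\in\Gamma_s$ and messages $\mathrm{msg}_{r,s}(z)\in\Gamma_r$ for $r<s$.

Write $z|s$ for the projection of $z$ to $\mathcal Z_s$. Each $y\in\mathcal Z_s$ defines a *cell* $[y]=\{z:z|s=y\}$ of level $s$. An address $a$ is a *link from $z$ to $z'$* if $\mathrm{out}_a(z)=\mathrm{in}_a(z')$. Links depend only on headers.

**Definition 2.** A sequence $y=(y_s)_{s\in[m]}$ with $y_s\in\mathcal Z_s$ is a *branch* if the following hold for all $s<t$.

1. There is no link from $y_t$ to $y_s$. There is exactly one link from $y_s$ to $y_t$, and it has the form $(s,t,j)$.
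2. For this $j$, $\ \mathrm{msg}_{s,t}(y_t)-\mathrm{key}_{s,t,j}(y_s)=(y_1,\dots,y_{s-1})$.

Let $f_y=\bigcup_s[y_s]$, and let $\mathcal F_{m,k}$ consist of these sets and the empty set.

**Lemma 8.** *The class $\mathcal F_{m,k}$ has VC dimension at most $2$. For finite $m$, its Littlestone dimension is at most $2m$.*

**The process.** Let $U=(U_{t,j})_{t\in[m],j\in[k]}$ be i.i.d. with law $P$. Independently, let $\sigma_t$ be independent uniform permutations of $[k]$, and put $j_t=\sigma_t(k)$. Recursively, obtain the candidate $X_{t,j}$ from $U_{t,j}$ by overwriting two coordinates for each $s<t$:
$$\begin{aligned}\mathrm{in}_{(s,t,j)}(X_{t,j})&=\mathrm{out}_{(s,t,j)}(Y_s),\\ \mathrm{msg}_{s,t}(X_{t,j})&=\mathrm{key}_{s,t,j}(Y_s)+(Y_1,\dots,Y_{s-1}).\end{aligned}\tag{5}$$
Then set $Y_t=X_{t,j_t}|t$.

The observations are $X_{t,\sigma_t(1)},\dots,X_{t,\sigma_t(k-1)}$, for $t=1,2,\dots$ in turn. The filtration starts from $\mathcal A_0=\sigma(U)$, and each step reveals the corresponding entry $\sigma_t(i)$.

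**Lemma 9.** *The observations are i.i.d. with law $P$. The sequence $Y$ is a branch with probability at least $1-m^2|A|/q$ if $m$ is finite, and almost surely if $m=\infty$.*

The candidates of level $t$ are measurable at the start of that level. At each step the conditional law is uniform over those not yet used. During the level, the survivor $X_{t,j_t}$ therefore accumulates conditional mass at least
$$\frac1k+\frac1{k-1}+\dots+\frac12\ \ge\ \frac14\log(ek).\tag{6}$$
If all candidates have distinct names, no observation lies in any cell $[Y_s]$. This gives the next two results. Put $\psi(m)=2m\log(en/m)$ and $\psi(0)=0$.

**Proposition 10.** *For $1\le m\le n$, there is a class $\mathcal F$ of subsets of a finite set with VC dimension at most $2$, Littlestone dimension at most $2m$, and $\log\mathcal N_\infty(0,\mathcal F,n)\le\psi(m)$, such that for i.i.d. uniform observations in some filtration,*
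$$\mathbb E\sup_{f\in\mathcal F}\mathbb M_n(f)\ge\frac{\psi(m)}{16n}.$$
*Moreover, the i.i.d. law is a mixture of laws for which, in their natural filtrations, the same lower bound holds on average.*

Part 2 of Theorem 1 follows by adding rescaled copies of these classes, one for each dyadic scale.

**Theorem 11.** *There is a class $\mathcal F$ of Borel subsets of $[0,1]$ that is image admissible Suslin and has VC dimension at most $2$, and there is an i.i.d. uniform sequence adapted to a filtration, such that almost surely $\|\mathbb M_n\|_{\mathcal F}\ge1/2$ for every $n$. Each conditional law is almost surely uniform on two points.*

**Proof.** Take $m=\infty$ and $k=2$. Almost surely, $Y$ is a branch and all names are distinct. Then $P_tf_Y=1/2$ and $f_Y(Z_t)=0$ for every $t$. The set of branches is Borel, as is the map $(y,z)\mapsto f_y(z)$, so the class is image admissible Suslin. Finally, $(\mathcal Z,P)$ is a standard atomless probability space, hence Borel isomorphic to $[0,1]$ with Lebesgue measure. □

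The class in Theorem 11 must be uncountable. A countable VC class has finite bracketing numbers for each fixed $P$ [1], and applying the martingale and classical laws of large numbers to the brackets gives $\|\mathbb M_n\|_{\mathcal F}\to0$. Proposition 10 shows that this convergence has no rate depending only on the VC dimension, once that dimension is at least two. Dimension one is different.

**Proposition 12.** *For a countable class of sets with VC dimension at most $1$, i.i.d. observations satisfy $\mathbb E\|\mathbb M_n\|_{\mathcal F}\le C/\sqrt n$ in every filtration to which they are adapted.*

## 7 Application: Bounds Computed from the Sample

Call a measurable function $B:\mathcal Z^n\to[0,\infty]$ a *certificate* for $\mathcal F$ if
$$\mathbb E\|\mathbb M_n\|_{\mathcal F}\le\mathbb EB(Z_1,\dots,Z_n)$$
for every law of the observations, with the natural filtration.

Our certificate measures how well distances on the past predict distances on the next block. Let $s_i=d2^i$, let $I$ be the number of indices $i\ge0$ with $s_i<n$, and let $T_i=\{s_i+1,\dots,\min(2s_i,n)\}$. Define
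$$\Delta_i=\max_{f,g\in\mathcal F}\Big(\sum_{t\in T_i}|f-g|(Z_t)-3\sum_{t\le s_i}|f-g|(Z_t)\Big),\qquad\Delta=\sum_{i<I}\Delta_i .$$

**Theorem 13.** *Let $2\le d\le\ell\le n$, and consider countable classes of sets with VC dimension at most $d$ and Littlestone dimension at most $\ell$.*

1. *For every such class and every adapted process, $\mathbb E\|\mathbb M_n\|_{\mathcal F}\le C(\rho(n,d,\ell)+\mathbb E\Delta/n)$. If the observations are exchangeable, then $\mathbb E\Delta/n\le C\sqrt{d/n}$.*
2. *For some such class and some law $P$, every certificate has mean at least $c\rho(n,d,\ell)$ under $P^{\otimes n}$.*

Thus the sample can certify the classical rate once $\ell\log(en/\ell)\le\sqrt{dn}$. In general it cannot do so when this inequality fails by a large factor.

## A Proofs

We repeatedly use the following consequence of Jensen's inequality. If $\lambda>0$ and $\mathbb Ee^{\lambda X_i}\le1$ for $i\le N$, then
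$$\mathbb E\max_{i\le N}X_i\le\lambda^{-1}\log N.\tag{7}$$

**Proof of Lemma 3.** For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Hence
$$\mathbb E\big[e^{\lambda(P_th-h(Z_t))-\lambda^2h(Z_t)^2}\mid\mathcal A_{t-1}\big]\le e^{\lambda P_th}(1-\lambda P_th)\le1,$$
and (3) follows by iteration. For i.i.d. observations, Cauchy–Schwarz and the inequality $e^x\le1+2x$ on $[0,1]$ give
$$\mathbb Ee^{\lambda S(h)/2}\le\Big(\mathbb Ee^{\lambda^2\sum_th(Z_t)^2}\Big)^{1/2}\le\exp\big(n\lambda^2\|h\|_{L_2(P)}^2\big).$$
Apply Markov's inequality to $\pm h$ with $\lambda=\min\{u/(4n\|h\|^2_{L_2(P)}),\,1/(2\|h\|_\infty)\}$. The resulting exponent is at most $-\lambda u/4$, which gives (4). □

**Proof of Lemma 4.** Using auxiliary independent uniform variables, draw $Z_t'$ from $P_t$, independently given $\mathcal A_n$. By Jensen's inequality, replacing $P_tu_t$ by $u_t(Z_t')$ can only increase the left-hand side.

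Given $\mathcal A_{t-1}$ and $Z_1',\dots,Z_{t-1}'$, the pair $(Z_t,Z_t')$ has law $P_t\otimes P_t$. Its conditional law given only the earlier pairs is therefore symmetric. We can thus simulate the pairs as follows. At time $t$, use a fresh uniform variable $\xi_t$ to draw $(z^+,z^-)$ from that conditional law, and output $(z^{\epsilon_t},z^{-\epsilon_t})$. Once $\xi_1,\dots,\xi_n$ are fixed, the points $z^\pm$ form a paired tree. □

**Proof of Lemma 5.** The function $\frac12\big(e^{(x-3x')/2}+e^{(x'-3x)/2}\big)$ is convex on $[0,1]^2$. Its values at the corners are $1$, $e^{-1}$ and $\frac12(e^{1/2}+e^{-3/2})<1$. It is therefore at most $1$. Apply this conditionally at each time. □

**Proof of Lemma 7.** By Lemma 4, it suffices to bound $\mathbb E_\epsilon\max_f\Psi(u_f\circ\mathbf z)$ for a fixed paired tree. Let $J=\lfloor\log_2n\rfloor$ and
$$e_j=\inf\{\beta>0:\mathcal N_\infty(\beta,\mathcal F,n)\le2^{2^j}\}.$$
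Then $e_j$ is the measure of $\{\beta\in(0,1]:\log_2\mathcal N_\infty(\beta,\mathcal F,n)>2^j\}$, so
$$\sum_{j=0}^J2^je_j\le2\int_0^1\min\{n,\log_2\mathcal N_\infty(\beta,\mathcal F,n)\}\,d\beta\le3n\mathfrak L_n(\mathcal F).\tag{8}$$

*Approximants.* Fix partitions attaining $\gamma_1=\gamma_1(\mathcal G,\|\cdot\|_\infty)$ and a representative of each part. For $0\le j\le J$, fix covers of $\mathcal F$ on $\mathbf z^+$ and $\mathbf z^-$ of radius $e_j+2^{-2^j}$, each with at most $2^{2^j}$ elements. Fix also a $2^{-2^j}$-net of $[-1,1]$ with $2^{2^j}$ points.

An *approximant of level $j$* consists of elements $\mathbf w^+,\mathbf w^-$ of the two covers, a net point $x$, and a part $A'$ of the $j$th partition, with representative $g$. It defines a paired tree and an error bound,
$$\mathbf v_j^\pm=|\mathbf w^\pm-x-g\circ\mathbf z^\pm|,\qquad\delta_j=e_j+2^{1-2^j}+\operatorname{diam}A'.$$
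There are at most $2^{4\cdot2^j}$ approximants. For each $f$ and $\epsilon$, one of them has $A'=A_j(g_f)$ and satisfies $|u_f\circ\mathbf z-\mathbf v_j|\le\delta_j$ at all $2n$ points on the path.

*Increments.* Put $\delta_{-1}=1+\operatorname{diam}\mathcal G$, so that $u_f\le2\delta_{-1}$. Given any list of approximants of levels $0,\dots,j$, define pointwise
$$\mathbf l_{-1}=0,\qquad\mathbf l_j=\max\{0,\mathbf v_0-\delta_0,\dots,\mathbf v_j-\delta_j\},\qquad\mathbf d_j=\min\{\mathbf l_j-\mathbf l_{j-1},\,2\delta_{j-1}\}.$$
There are at most $2^{8\cdot2^j}$ lists, and each $\mathbf d_j$ is a paired tree with values in $[0,2\delta_{j-1}]$. By Lemma 5, for $x\ge0$, the probability that some list at some level has $\Psi(\mathbf d_j)>4\delta_{j-1}2^j(8+x)$ is at most
$$\sum_{j\ge0}2^{8\cdot2^j}e^{-2^j(8+x)}\le e^{-x}.$$
Hence there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le1$ such that $\Psi(\mathbf d_j)\le4\delta_{j-1}2^j(8+\Xi)$ for all lists simultaneously.

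*Summation.* Fix $f$ and $\epsilon$, and take their approximants. On this path,
$$u_f\circ\mathbf z-2\delta_j\le\mathbf l_j\le u_f\circ\mathbf z\qquad(-1\le j\le J).$$
The truncation in $\mathbf d_j$ is therefore inactive, and $\mathbf l_J=\sum_{j=0}^J\mathbf d_j$ on the path. Since $n\le2^{J+1}$,
$$\Psi(u_f\circ\mathbf z)\le2n\delta_J+\sum_{j=0}^J\Psi(\mathbf d_j)\le C(8+\Xi)\Big(\delta_{-1}+\sum_{j=0}^J2^j\delta_j\Big).$$
By (8), the last factor is at most $C(1+n\mathfrak L_n(\mathcal F)+\gamma_1)$, uniformly in $f$ and $\epsilon$. Taking expectations completes the proof. □

**Proof of Lemma 8.** By condition 1 of Definition 2, the cells of a branch have distinct headers. That condition also gives the following property.

$(*)$ If two points of $f_y$ have different headers, then these headers alone determine the levels of the two cells containing the points.

Suppose that $x,x',x''$ are shattered, and let $f_y$ contain all three. There are three cases.

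- *All headers agree.* Every nonempty trace on the triple is then the trace of one cell. Any two cells are nested or disjoint, so $\{x,x'\}$ and $\{x',x''\}$ cannot both be traces.
- *Exactly two agree, say those of $x$ and $x'$.* These two points lie in one cell $[y_s]$. By $(*)$, any member containing $x$ and $x''$ contains $[x|s]=[y_s]$, and hence contains $x'$.
- *All headers differ.* Let $x,x',x''$ have levels $r<s<t$. By $(*)$, any branch whose set contains $x'$ and $x''$ has the entries $y_s$ and $y_t$. By condition 2 it also has the entry $y_r$, so its set contains $x$.

Each case contradicts shattering.

For the Littlestone dimension, predict $1$ at $z$ exactly when $z$ belongs to every member of the class that contains all previous mistake points. By induction, every mistake occurs at a point of the target set.

Let $x$ be the first mistake, and consider the initial run of mistakes having its header. Let $s$ be the largest level such that all mistakes so far lie in $[x|s]$. Initially $s=m$, and always $s\ge1$. Every member containing these mistakes contains $[x|s]$, so each further mistake in the run decreases $s$. The run has length at most $m$.

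Once a mistake with a second header has occurred, $(*)$ determines the cell of every mistake point. Each later mistake must then have a new header. The target has at most $m$ headers, so there are at most $2m-1$ mistakes in total. □

**Proof of Lemma 9.** Condition on all the permutations, and put $V_s=U_{s,j_s}$. Then $Y_s$ is a function of $V_1,\dots,V_s$. Out-tags and keys are never overwritten. The values that level $s$ writes into the observed candidates in (5) thus form the array
$$W_s=\Big(\mathrm{out}_{(s,t,j)}(V_s),\ \mathrm{key}_{s,t,j}(V_s)+(Y_1,\dots,Y_{s-1})\Big)_{t>s,\ j\ne j_t}.$$
This is an array of distinct coordinates of $V_s$, translated by a function of $V_1,\dots,V_{s-1}$. So $W_s$ is uniform and independent of $V_1,\dots,V_{s-1}$, and hence of $W_1,\dots,W_{s-1}$.

The arrays $W_s$ are also jointly independent of $(U_{t,j})_{j\ne j_t}$. Thus the observed candidates arise from i.i.d. uniform points by replacing some coordinates with fresh independent uniform ones. They are i.i.d. with law $P$ for every choice of the permutations.

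By (5), $Y$ is a branch unless it has an unintended link. Take $s\ne t$ and an address $a\ne(s,t,j_t)$. We have $\mathrm{out}_a(Y_s)=\mathrm{out}_a(V_s)$. The tag $\mathrm{in}_a(Y_t)$ equals either $\mathrm{in}_a(V_t)$ or $\mathrm{out}_a(V_r)$ for some $r\ne s$. The two tags are therefore independent and uniform. They agree with probability $1/q$ in the finite case and with probability zero otherwise. A union bound finishes the proof. □

**Proof of Proposition 10.** Take $k=\lfloor n/m\rfloor+1$ and $\mathcal F=\mathcal F_{m,k}$. Lemma 8 bounds the dimensions. The covering bound follows from (2) if $2m\le n$, and from the trivial bound $2^n$ otherwise.

The process supplies $m(k-1)\le n$ observations. Complete the sample with fresh independent points of law $P$, each entering the filtration when it is observed. Let $E$ be the event that $Y$ is a branch and that all candidates and added points have distinct names. For large $q$ we have $\mathbb P(E)\ge1/2$. On $E$, the function $f_Y$ vanishes on the sample, so (6) gives
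$$n\mathbb M_n(f_Y)\ge\frac m4\log(ek)\ge\frac{\psi(m)}8 .$$
The supremum is always nonnegative because $\emptyset\in\mathcal F$. This proves the lower bound.

Let $Q_u$ be the law of the sample given $U=u$. These laws mix to $P^{\otimes n}$. If the names in $u$ are distinct, as they are on $E$, each observation identifies the permutation entry that produced it. The conditional laws under $Q_u$ in its natural filtration are then the same $P_t$ as above. Integrating the bound on $E$ proves the last assertion. □

**Proof of Theorem 1, part 2.** Let $J=\lceil\log_2n\rceil$, $h_0=0$, and $h_j=\min\{n,H(2^{-j})\}$ for $1\le j\le J$. Let $m_j$ be the largest integer in $[0,n]$ with $\psi(m_j)\le h_j-h_{j-1}$. The function $\psi$ is increasing and concave on $[0,n]$, with $\psi(n)=2n$. Therefore
$$\psi(m_j)\ge h_j-h_{j-1}-2\log(en).$$
Let $\mathcal F_j$ be the class of Proposition 10 with $m=m_j$, or the class $\{0\}$ on a single point if $m_j=0$. On the product of their domains, define
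$$\mathcal F=\Big\{z\mapsto\sum_{j=1}^J2^{-j}f_j(z_j):f_j\in\mathcal F_j\Big\}.$$
Each $\mathcal F_j$ has VC dimension at most $2$, so $\mathbb E\|\mathbb G_n\|_{\mathcal F}\le C/\sqrt n$ under every law.

Suppose $2^{-j-1}<\beta\le2^{-j}$ with $j\ge0$. Cover the first $\min(j,J)$ summands exactly. The remaining sum lies in $[0,2^{-j}]$, and we replace it by $2^{-j-1}$. This gives
$$\log\mathcal N_\infty(\beta,\mathcal F,n)\le h_{\min(j,J)}\le H(\beta).$$

Run the processes of Proposition 10 independently in the $J$ coordinates, with the joint filtration. The observations are i.i.d., and the conditional law of each coordinate is unchanged. The supremum separates over the coordinates, so
$$16n\,\mathbb E\sup_f\mathbb M_n(f)\ge\sum_{j=1}^J2^{-j}\psi(m_j)\ge\frac12\sum_{j=1}^J2^{-j}h_j-2\log(en).$$
Finally, monotonicity of $H$ gives $\int_0^1\min\{n,H(\beta)\}\,d\beta\le1+\sum_{j=1}^J2^{-j}h_j$, and the claim follows. □

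**Proof of Corollary 2.** The upper bound follows from part 1 of Theorem 1 and (2). For the lower bound it suffices to attain each term of $\rho$ separately. The class of all subsets of $d$ points has both dimensions equal to $d$. With the uniform law and the natural filtration, its expected deviation is at least $c\sqrt{d/n}$. Proposition 10 with $m=\lfloor\ell/2\rfloor\ge\ell/3$ gives the second term. □

**Proof of Proposition 12.** We may assume that $\mathcal F$ is finite. Suppose first that it is linearly ordered by inclusion. Group its members by the value of $\lfloor nPf\rfloor$, and let $\mathcal F'$ contain the smallest and largest member of each group. Every $f$ satisfies $f^-\le f\le f^+$ for some $f^\pm\in\mathcal F'$ with $P(f^+-f^-)\le1/n$. Consequently,
$$\|\mathbb M_n\|_{\mathcal F}\le\|\mathbb M_n\|_{\mathcal F'}+\frac1n+2\|\mathbb G_n\|_{\mathcal F}.$$
Since $\mathfrak L_n(\mathcal F')\le\log(2n+2)/n$, Theorem 1 gives the claim in this case.

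In general, fix $f_0\in\mathcal F$ and let $D_z=\{f:f(z)\ne f_0(z)\}$. Any two of these sets are nested or disjoint, since otherwise two points would be shattered. We can therefore enumerate $\mathcal F$ as $f^1,f^2,\dots$ so that each $D_z$ is a possibly empty interval of indices $[a(z),b(z))$, with $a(z)\le b(z)$. Then
$$f^\theta-f_0=(1-2f_0)\big(\mathbf 1\{a\le\theta\}-\mathbf 1\{b\le\theta\}\big).$$
Splitting according to the value of $f_0$ writes this as a signed sum of four indicators. Each ranges over a linearly ordered class as $\theta$ varies. Apply the first case to each, and use $\mathbb E|\mathbb M_n(f_0)|\le1/\sqrt n$. □

**Proof of Theorem 13.** The first $d$ observations contribute at most $d\le\sqrt{dn}$ to $|S(f)|$. Since $d2^{I-1}<n$, we also have
$$\sum_{i<I}d2^{i/2}+dI^2\le C\sqrt{dn}.\tag{9}$$

*Nets built from the past.* Fix $i<I$, and measure distance in $\mathcal F$ by the number of disagreements on $Z_1,\dots,Z_{s_i}$. For $0\le j\le i$, choose a maximal set $G_{ij}$ with pairwise distances greater than $2^{-j}s_i$, greedily along a fixed enumeration of $\mathcal F$. Haussler's bound [8] gives
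$$|G_{ij}|\le e(d+1)(2e\cdot2^j)^d\le e^{4d(j+1)}.$$
Let $\pi_{ij}f$ be the first element of $G_{ij}$ within distance $2^{-j}s_i$ of $f$. The net $G_{i0}$ has one element, and $\mathbb E|S_{T_i}(\pi_{i0}f)|\le\sqrt{s_i}$.

For $j\ge1$, the functions $\pi_{ij}f$ and $\pi_{i,j-1}f$ disagree at most $9d2^{i-j}+\Delta_i$ times on $T_i$, by the definition of $\Delta_i$. Conditionally on $\mathcal A_{s_i}$, apply (3) and (7) to their differences and the negatives of these differences. With $\lambda_j=\frac12\,2^{(j-i)/2}$, we obtain
$$\mathbb E\max_f|S_{T_i}(\pi_{ij}f-\pi_{i,j-1}f)|\le\lambda_j\big(9d2^{i-j}+\mathbb E\Delta_i\big)+\frac{9d(j+1)}{\lambda_j}.$$
Summing over $j$ yields
$$\mathbb E\max_f|S_{T_i}(\pi_{ii}f)|\le C\big(d2^{i/2}+\mathbb E\Delta_i\big).\tag{10}$$

*The remainder.* Put $u_t^f=|f-\pi_{ii}f|$ for $t\in T_i$, and $u_t^f=0$ for $t\le d$. Then $\sum_tu_t^f(Z_t)\le3dI+\Delta$.

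On a paired tree, choose an element of a minimal $0$-cover for each of $\mathbf z^+$ and $\mathbf z^-$, and one position in each net $G_{ii}$. We pad the nets by repetition to a fixed length. Each such choice defines a $\{0,1\}$-valued paired tree, because the nets depend only on earlier observations. For every $f$ and path, one of these trees agrees with $u^f\circ\mathbf z$ on the path. Lemmas 4 and 5, together with (2) and (7), give
$$\mathbb E\sup_f\sum_t\big(P_tu_t^f-3u_t^f(Z_t)\big)\le4\ell\log(en/\ell)+8dI^2.$$
It follows that
$$\mathbb E\sup_f\Big|\sum_{i<I}S_{T_i}(f-\pi_{ii}f)\Big|\le4\ell\log(en/\ell)+8dI^2+12dI+4\mathbb E\Delta.$$
Combining this with (9) and (10) proves the first inequality of part 1.

*Exchangeable observations.* Pair each $t\in T_i$ with $t-s_i$, and swap each pair independently with probability $1/2$. This preserves the law of the sample. Dropping unpaired past observations can only increase the expression defining $\Delta_i$.

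Conditionally on the sample before swapping, what remains is a maximum of $\Psi$ over constant paired trees with values in $\{0,1\}$. By the Sauer–Shelah lemma there are at most $(2es_i/d)^{2d}$ of them. Lemma 5 and (7) give $\mathbb E\Delta_i\le4d\log(e2^{i+1})$. By (9), $\mathbb E\Delta\le C\sqrt{dn}$.

*Optimality.* Take the class of Proposition 10 with $m=\lfloor\ell/2\rfloor$. Apply the defining inequality of a certificate $B$ to each law in the mixture, and integrate. This gives
$$\mathbb E_{P^{\otimes n}}B\ge\frac{\psi(m)}{16n}\ge\frac{\ell}{24n}\log\frac{en}\ell .$$
For the class of all subsets of $d$ points under the uniform law, every certificate has mean at least $c\sqrt{d/n}$. The better of these two examples proves part 2. □
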